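# Sharp Error Bounds for Steady State Policies in Convex and Related Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A deterministic dynamic program with many state variables and a long horizon can seldom be solved exactly. A *steady state policy* (SSP) sidesteps the problem by guiding the system to a target $s^*$ and holding it there. When the horizon $N$ is known, one may also leave the target shortly before the end. This paper asks how much such a policy loses if it spends $M$ stages reaching the target and $K$ stages leaving it.

In [4, Theorem 6.1], Flynn splits the opportunity cost of an SSP into three nonnegative terms: a guidance penalty, a penalty for visiting $s^*$ at all, and a tail penalty. Increasing $M$ and $K$ removes the first and the third in the limit. That paper gives no rate for either and leaves the second in place. Its error bound [4, Theorem 8.1] need not tend to zero even when the error does.

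Later work gives conditions under which, in effect, the second penalty vanishes. See [1, 3] for continuous time, [11] for discrete time, [2] for exponential estimates, and [13] for a survey. These results rest on strict dissipativity or a similar condition, which forces optimal paths towards the target. Even convex growth models can lack this property, since their optimal paths may cycle [9]. The closest rate we know without it is the $O(1/N)$ convergence of the value function obtained in [14] for certain smooth Lagrangians on a torus.

Our main result is Theorem 6.1. Transform the costs, as in [4], so that they are nonnegative and vanish at the target. Suppose that a state at a small distance $u$ from $s^*$ can be joined to $s^*$, in both directions and in a fixed number of stages, at cost $O(u^p)$. Suppose that being at distance $u$ costs at least a multiple of $u^q$. Here $1\le p<q\le\infty$ and $(p,q)\ne(1,\infty)$, and $q=\infty$ means that *no lower bound is assumed*. Suppose finally that the program is convex, or lies in one of two nonconvex classes described in Section 6. Then the penalty for visiting $s^*$ is zero, and for every horizon $N\ge M+K$ the loss is at most

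$$C\,(M^{1-\kappa}+K^{1-\kappa}),\qquad \frac1\kappa=\frac1p-\frac1q,$$

once $M$ and $K$ exceed a fixed threshold. The dimension affects $C$ only through the constants in the hypotheses, and the exponent is best possible. Thus a convex program with $p=2$ has loss $O(1/M+1/K)$ even if its optimal paths never approach $s^*$. There is also a gain under strict dissipativity. For $p=2$, $q=4$, and $K=M$, the loss is $O(M^{-3})$, whereas the two cost estimates alone cannot give better than $O(M^{-1})$.

Sections 4 and 5 supply the tools. Section 4 gives, for any program with a bounded excessive function, a necessary and sufficient condition for a prescribed polynomial rate that is uniform in the initial and terminal states. Section 5 obtains for convex programs a recursion that is exact in the worst case. For convex programs satisfying a first-order condition, Section 7 shows that SSPs approach the least opportunity cost over *all* policies. This settles, for those programs, the choice of target raised in [4, Remark 6.1]. Section 8 proves that in the excluded case $(p,q)=(1,\infty)$, approximating the penalty for visiting $s^*$ is NP-hard.

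Several devices are borrowed. Lemma 4.1(a) is a variant of relaxed dynamic programming [8, 10]. We iterate it by the hole-filling method of elliptic regularity theory [7, 15], which also suggests the cutoff used in Section 6. The scalar recursion of Section 5 is the one familiar from the Frank–Wolfe algorithm [5], and the averaging of paths in Section 7 goes back at least to Gale [6].

Section 2 describes the model and recalls what we need from [4]. Section 3 sharpens the error bound of [4] under the hypotheses of that paper.

## 2. The Model

The state space $S\subset R^n$, the action space $A\subset R^m$, and the set $D\subset A\times S$ of feasible pairs are nonempty and compact, and every state has a feasible action. The cost $c:D\to R$ is bounded and lower semicontinuous, and the transition law $t:D\to S$ is continuous. Write $V_\pi^N(s)$ for the $N$-stage cost of a policy $\pi$ started at $s$, and $V_*^N(s)$ for its minimum over $\pi$. The *opportunity cost* is

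$$\mathrm{OC}(\pi,s)=\limsup_N\,[V_\pi^N(s)-V_*^N(s)].$$

Let $\mathrm{ACS}(S_0)$ be the set of states that can be reached from $S_0$ in zero or more stages. The symbol $|\cdot|$ denotes any fixed norm.

Fix a state $s^*$ at which the system can remain, and let $c^*$ be the least one-stage cost of remaining there. An SSP with *target* $s^*$ and *domain* $S_0$ takes each $s\in S_0$ to $s^*$ in finitely many stages and then stays at cost $c^*$ per stage. An extended-real function $W$ is *excessive* at $s^*$ if

$$W(s^*)=0\quad\text{and}\quad c(a,s)+W(t(a,s))\ge W(s)+c^*,\qquad\text{for } (a,s)\in D.$$

The following is in force throughout.

*Assumption* 2.1. The set $S_0$ contains $s^*$, and $s^*$ can be reached from each state of $S_0$. The set $X$ satisfies $S_0\subset X=\mathrm{ACS}(X)$. The function $W$ is excessive at $s^*$, and is finite and bounded above on $X$.

With $X=\mathrm{ACS}(S_0)$, these are the hypotheses of [4, Theorem 6.1]. As in [4, Sect. 7], give each pair $x,x'\in X$ the *arc length*

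$$\ell(x,x')=\min\{c(a,x):(a,x)\in D,\ t(a,x)=x'\}-c^*+W(x')-W(x),$$

where $\min\varnothing=\infty$. Then $\ell\ge0$ and $\ell(s^*,s^*)=0$. The least cost of following a path $x_0,\dots,x_N$ is

$$Nc^*+W(x_0)+\sum_{j=1}^N\ell(x_{j-1},x_j)-W(x_N).\tag{2.1}$$

Let $\ell_M(x,x')$ be the infimum of the lengths of $M$-arc paths from $x$ to $x'$. With $x,x'$ ranging over $X$, define

$$z_M(s)=\ell_M(s,s^*),\qquad y_M(s)=\inf_x\ell_M(s,x),\tag{2.2}$$

$$B_K=\sup_x\,[W(x)-\ell_K(s^*,x)],\qquad U_K=\sup_{x',x}\,[W(x)-\ell_K(x',x)].\tag{2.3}$$

By (2.1), $B_K=Kc^*-V_*^K(s^*)$ is the saving from an optimal $K$-stage tail, and $U_K$ is the bound defined in [4, (4.1)]. Since waiting at $s^*$ has length zero, $z_M(s)$ decreases to a limit $z(s)$, and $B_K$ increases to a limit $\mathrm{OC}(s^*)$. Since lengths are nonnegative, $y_M$ is nondecreasing and $U_K$ is nonincreasing. Hence

$$y_M(s)\le z(s)\le z_M(s),\qquad B_K\le \mathrm{OC}(s^*)\le U_K<\infty.\tag{2.4}$$

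By [4, Theorems 6.1 and 7.1, and Lemma 7.1], an SSP $\pi$ with target $s^*$ and domain $S_0$ satisfies

$$\mathrm{OC}(\pi,s)=O_{\rm G}(\pi,s)+O(s,s^*)+\mathrm{OC}(s^*),\qquad\text{for } s\in S_0,\tag{2.5}$$

with all three terms nonnegative. Here $O_{\rm G}(\pi,s)$ is the length of the route used by $\pi$ minus $z(s)$, and

$$O(s,s^*)=W(s)+z(s)-\liminf_N\,[V_*^N(s)-V_*^N(s^*)].\tag{2.6}$$

## 3. Two Gaps

Let $s\in S_0$ and $z_M(s)<\infty$. Let $\pi_M$ be an SSP that follows a shortest $M$-arc route from $s$ to $s^*$. One exists by compactness, and it may be taken to stay at $s^*$ after its first arrival. For a horizon $N\ge M+K$, let $\pi_{M,K}$ follow $\pi_M$ for $N-K$ stages and act optimally in the last $K$. Define the *guidance gap* and the *tail gap* by

$$G_M(s)=z_M(s)-y_M(s),\qquad H_K=U_K-B_K.$$

Both are found by solving problems with $M$ or $K$ stages, whatever the value of $N$.

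THEOREM 3.1. *Let $s\in S_0$, $z_M(s)<\infty$, and $N\ge M+K$. Each of the following is at most $G_M(s)+H_K$:*

(a) $V^N_{\pi_{M,K}}(s)-V_*^N(s)$;

(b) $O_{\rm G}(\pi_M,s)+O(s,s^*)+[\mathrm{OC}(s^*)-B_K]$;

(c) $\big|V_*^N(s)-Nc^*-[W(s)+z(s)-\mathrm{OC}(s^*)]\big|$.

*Proof.* In (2.1), the first $M$ arcs contribute at least $y_M(s)$. The last $K$ arcs and the term $-W(x_N)$ together contribute at least $-U_K$. Thus

$$W(s)+y_M(s)-U_K\le V_*^N(s)-Nc^*\le V^N_{\pi_{M,K}}(s)-Nc^*=W(s)+z_M(s)-B_K.$$

The two ends differ by $G_M(s)+H_K$, which gives (a). By (2.4), $W(s)+z(s)-\mathrm{OC}(s^*)$ lies between the same ends, which gives (c). The upper limit of (a) as $N\to\infty$ is $\mathrm{OC}(\pi_M,s)-B_K$, so (2.5) gives (b). ∎

The corresponding bound in [4, Theorem 8.1] is $z_M(s)+H_K$, which never falls below $z(s)$. Subtracting $y_M(s)$ is an elementary step, but it produces a bound that can vanish in the limit. The three terms in (b) are nonnegative, so $O(s,s^*)=0$ whenever both gaps tend to zero. The next three sections examine when, and how fast, they do.

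## 4. Removing a Constant Factor

The two gaps can be treated together. Call any $\ell:X\times X\to[0,\infty]$ with $\ell(s^*,s^*)=0$ a *network*, and define $z_M$ and $y_M$ for it by (2.2). Its *reverse* is $\tilde\ell(x,x')=\ell(x',x)$. A tilde marks quantities that belong to the reverse.

An *entry cost* is a function $f:X\to(-\infty,\infty]$ that is bounded below. Put

$$Z_M=\inf_X(f+z_M),\qquad Y_M=\inf_X(f+y_M),\qquad \Delta_M(f)=Z_M-Y_M,$$

the last being defined when $Z_M<\infty$. If $f_s$ equals $0$ at $s$ and $\infty$ elsewhere, then

$$G_M(s)=\Delta_M(f_s),\qquad H_K=\tilde\Delta_K(-W).\tag{4.1}$$

Also put

$$\Delta_M^*=\sup\{z_M(x)-y_M(x):y_M(x)<\infty\}.$$

Then $0\le\Delta_M(f)\le\Delta_M^*$, and both quantities are nonincreasing in $M$.

LEMMA 4.1. *Let $Z_M<\infty$, $h\ge1$, and $0<\theta\le1$. The suprema below are over $x$ with $y_h(x)<\infty$.*

(a) *For every network and entry cost,*

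$$\Delta_{M+h}(f)\le(1-\theta)\Delta_M(f)+\sup_x\,[\theta z_h(x)-y_h(x)].$$

(b) *If $X$, $\ell$, and $f$ are convex and $s^*=0$, then*

$$\Delta_{M+h}(f)\le(1-\theta)\Delta_M(f)+\psi_h(\theta),\qquad\text{where}\quad\psi_h(\theta)=\sup_x\,[z_h(\theta x)-y_h(x)].$$

*Proof.* Take any path $x_0,\dots,x_{M+h}$ of finite length with $f(x_0)<\infty$. Let $\alpha$ be $f(x_0)$ plus the length of its first $M$ arcs, let $\beta$ be the length of its last $h$ arcs, and put $x=x_M$. Then $\alpha\ge Y_M$ and $\beta\ge y_h(x)$. The infimum of $\alpha+\beta$ over all such paths is $Y_{M+h}$.

We have both $Z_{M+h}\le Z_M$ and $Z_{M+h}\le\alpha+z_h(x)$. Weighting these by $1-\theta$ and $\theta$ gives

$$Z_{M+h}-\alpha-\beta\le(1-\theta)(Z_M-\alpha)+\theta z_h(x)-\beta\le(1-\theta)\Delta_M(f)+\theta z_h(x)-y_h(x).\tag{4.2}$$

Take the supremum over paths to obtain (a).

For (b), choose an $M$-arc path $x'_0,\dots,x'_M=0$ whose entry cost plus length is at most $Z_M+\varepsilon$. The path $(1-\theta)x'_j+\theta x_j$, $0\le j\le M$, ends at $\theta x$. By convexity, its entry cost plus length is at most $(1-\theta)(Z_M+\varepsilon)+\theta\alpha$. Letting $\varepsilon\to0$ gives

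$$Z_{M+h}\le(1-\theta)Z_M+\theta\alpha+z_h(\theta x).$$

So (4.2) holds with $z_h(\theta x)$ in place of $\theta z_h(x)$. ∎

The next theorem says that a guidance rule that is good up to a constant factor implies the existence of one that needs no such factor.

THEOREM 4.1. *Let $\ell$ be a network whose finite arc lengths are at most $b$.*

(a) *$\Delta_M^*\to0$ if and only if for each $\varepsilon>0$ there are $h\ge1$ and $\Gamma\ge1$ with $z_h\le\Gamma y_h+\varepsilon$ on $X$.*

(b) *Let $r>0$. Then $\Delta_M^*=O(M^{-r})$ if and only if there are $\Gamma\ge1$, $C$, and $h_0\ge1$ with*

$$z_h\le\Gamma y_h+Ch^{-r}\quad\text{on } X,\qquad\text{for } h\ge h_0.\tag{4.3}$$

*In that case $\Delta_M^*\le C'M^{-r}$ for $M\ge h_0$, where $C'$ depends only on $r,\Gamma,C,h_0,b$.*

*Proof.* For necessity in both parts, take $\Gamma=1$.

Suppose $z_h\le\Gamma y_h+\varepsilon$. Wherever $y_h$ is finite, $z_h$ is finite and therefore at most $hb$. Hence $\Delta_h^*\le hb$. Put $\beta=1-1/\Gamma$. Lemma 4.1(a), applied with $\theta=1/\Gamma$ to each $f_x$ with $y_{M+h}(x)<\infty$, gives

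$$\Delta^*_{M+h}\le\beta\Delta_M^*+\varepsilon/\Gamma,\qquad\text{whenever }\Delta_M^*<\infty.\tag{4.4}$$

Letting $M\to\infty$ shows that $\lim_M\Delta_M^*\le\varepsilon$. This proves (a).

Assume (4.3). Choose $\delta\in(0,1/4]$ so small that $\beta'=\beta(1-2\delta)^{-r}<1$. For $M\ge h_0/\delta$, let $h=\lceil\delta M\rceil$. Then $h_0\le h\le2\delta M$ and $M-h\ge h_0$, so (4.4) yields

$$M^r\Delta_M^*\le\beta'(M-h)^r\Delta^*_{M-h}+C\delta^{-r}.$$

For $h_0\le M<h_0/\delta$ we have $M^r\Delta_M^*\le(h_0/\delta)^rh_0b$. Induction on $M$ proves the claim with

$$C'=\max\{(h_0/\delta)^rh_0b,\ C\delta^{-r}/(1-\beta')\}.\qquad∎$$

The criterion concerns the actual loss, and not only our bound on it. Define

$$\Lambda_M=\sup\{\ell_M(x,s^*)+\ell_M(s^*,x')-\ell_N(x,x'):N\ge2M,\ \ell_N(x,x')<\infty\}.$$

By (2.1), this is the worst loss, over all horizons and all prescribed initial and terminal states, caused by staying at $s^*$ except in the first and last $M$ stages. It does not depend on $W$.

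COROLLARY 4.1. *Let $W$ be bounded on $X$, and let $r>0$. Then $\Lambda_M=O(M^{-r})$ if and only if $\ell$ and $\tilde\ell$ both satisfy an estimate of the form (4.3). In that case $O(s,s^*)=0$ for all $s\in S_0$.*

*Proof.* The finite arc lengths are bounded because $c$ and $W$ are. For $N\ge2M$ we have $\ell_N(x,x')\ge y_M(x)+\tilde y_M(x')$, so $\Lambda_M\le\Delta_M^*+\tilde\Delta_M^*$. Conversely, if $\ell_{2M}(x,x')<\infty$, then $z_{2M}(x)\le z_M(x)\le\ell_{2M}(x,x')+\Lambda_M$. Hence $\Delta_{2M}^*\le\Lambda_M$, and likewise $\tilde\Delta_{2M}^*\le\Lambda_M$. Apply Theorems 4.1(b) and 3.1(b). ∎

## 5. Convex Programs

From now on take $X=S$, and translate the states so that $s^*=0$. Let $R>0$ satisfy $|x|\le R$ on $S$.

*Assumption* 5.1. The set $S$ and the function $\ell$ are convex, and $W$ is concave and continuous.

This holds when $D$ and $c$ are convex, $t$ is affine, and $W$ is the linear excessive function supplied by a Lagrangian saddle-point [4, Sect. 3.3]. That is the situation in the growth models of [4, Sect. 5].

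THEOREM 5.1. *Suppose Assumption 5.1 holds. Let $s\in S_0$ and $h\ge1$.*

(a) *If $z_M(s)<\infty$, $K\ge0$, and $0<\theta\le1$, then*

$$G_{M+h}(s)\le(1-\theta)G_M(s)+\psi_h(\theta),\qquad H_{K+h}\le(1-\theta)H_K+\tilde\psi_h(\theta).\tag{5.1}$$

(b) *With infima over $0<\theta\le1$,*

$$O(s,s^*)\le\lim_MG_M(s)+\lim_KH_K\le\inf_\theta\frac{\psi_h(\theta)}\theta+\inf_\theta\frac{\tilde\psi_h(\theta)}\theta.\tag{5.2}$$

(c) *The right side of (5.2) is zero if $\ell_h(x,0)+\ell_h(0,x)=o(|x|)$ as $x\to0$ in $S$.*

(d) *If $\ell(x,0)$ and $\ell(0,x)$ are at most $\lambda|x|^2$ on $S$, then for $M,K\ge1$,*

$$G_M(s)\le\frac{4\lambda R^2}{M+3},\qquad H_K\le\frac{4\lambda R^2}{K+3}.$$

*Proof.* The entry costs $f_s$ and $-W$ are convex, so (a) follows from (4.1) and Lemma 4.1(b). Letting $M,K\to\infty$ in (5.1) gives the second inequality of (b), and Theorem 3.1(b) gives the first. For (c), note that $0\le\psi_h(\theta)\le\sup_x\ell_h(\theta x,0)=o(\theta)$, and similarly for $\tilde\psi_h$.

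For (d), put $C=\lambda R^2$. Then $\psi_1(\theta)$ and $\tilde\psi_1(\theta)$ are at most $C\theta^2$, and $G_1(s)$ and $H_1$ are at most $C$. If either gap is at most $4C/j$, where $j\ge4$, then (5.1) with $h=1$ and $\theta=2/j$ bounds its next value by $4C(j-1)/j^2\le4C/(j+1)$. ∎

*Remark* 5.1. The condition in (c) is easily checked in the saddle-point setting above. Suppose the optimal stationary pair $(a^*,s^*)$ is interior to $D$ and the linear system defined by $t$ is controllable. Then there are $n$-stage paths from $x$ to $0$ and from $0$ to $x$ whose deviations from $(a^*,s^*)$ are linear in $x$. They are feasible for small $x$. The transformed cost $c-c^*+W\circ t-W$ is convex and attains its minimum, zero, at $(a^*,s^*)$. So these paths have length $O(|x|)$ in all cases, $o(|x|)$ if $c$ is differentiable at $(a^*,s^*)$, and $O(|x|^2)$ if it is twice differentiable there. In this setting, differentiability at a single point removes the middle term of (2.5).

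The following example shows that (5.1) and Theorem 3.1(a) can be exact simultaneously, at every stage.

EXAMPLE 5.1. Let $g,\tilde g:[0,1]\to[0,\infty)$ be continuous and convex with $g(0)=\tilde g(0)=0$, and let $w\ge0$. On $[0,1]^2$ put $\ell(x,x)=0$ and

$$\ell(x,x')=\begin{cases}(1-x')\,g\big((x-x')/(1-x')\big),&x'<x,\\[2pt](1-x)\,\tilde g\big((x'-x)/(1-x)\big),&x'>x.\end{cases}$$

This function is continuous. On $[0,1)^2$ it is a sum of perspectives of the convex functions $g(u^+)$ and $\tilde g(u^+)$, so it is convex. It is the arc length of the program with $S=A=[0,1]$, $D=A\times S$, $t(a,x)=a$, $c(a,x)=\ell(x,a)-w(a-x)$, and $W(x)=wx$. Here $y_M=\tilde y_M=0$, $\psi_1=g$, $\tilde\psi_1=\tilde g$, $U_K=w$, and $V_*^N(1)=0$. Hence the loss of $\pi_{M,K}$ at $s=1$ is exactly $G_M(1)+H_K$.

Consider an $(M+1)$-arc route from $1$ to $0$, with $M\ge1$, whose next-to-last state is $\theta<1$. On its first $M$ arcs, replace each state $x$ by $\max\{x,\theta\}$. No arc gets longer, because $\ell$ is convex, nonnegative, and zero on the diagonal. The map $x\mapsto(x-\theta)/(1-\theta)$ now produces an $M$-arc route from $1$ to $0$ and divides all lengths by $1-\theta$. So the original route has length at least $(1-\theta)G_M(1)+g(\theta)$. This is also true when $\theta=1$. The same argument applies to $H_K=\min_x[\ell_K(0,x)+w(1-x)]$. With (5.1), we obtain

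$$G_{M+1}(1)=\inf_\theta\,[(1-\theta)G_M(1)+g(\theta)],\qquad H_{K+1}=\inf_\theta\,[(1-\theta)H_K+\tilde g(\theta)].$$

## 6. Rates of Convergence

In this section a $q$th power is to be read as $0$ when $q=\infty$.

*Assumption* 6.1. The function $|W|$ and all finite arc lengths are at most $b$. There are an integer $d\ge1$, positive constants $\lambda,\mu,\rho$, and exponents $1\le p<q\le\infty$ with $(p,q)\ne(1,\infty)$, such that for $x,x'\in S$,

$$\max\{\ell_d(x,0),\ell_d(0,x)\}\le\lambda|x|^p,\qquad\text{if } |x|\le\rho,\tag{6.1}$$

$$\ell_d(x,x')\ge\mu\max\{|x|,|x'|\}^q.\tag{6.2}$$

Condition (6.2) is a form of strict dissipativity when $q<\infty$, and is empty when $q=\infty$. Define $\kappa>1$ by $1/\kappa=1/p-1/q$.

THEOREM 6.1. *Suppose Assumption 6.1 holds. Let $s\in S_0$, and let $M_0\ge d$ satisfy $z_{M_0}(s)<\infty$. Suppose one of the following holds, where $\Gamma\ge1$.*

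(i) *Assumption 5.1 holds.*

(ii) *The set $S$ is convex, $\ell'\le\ell\le\Gamma\ell'$ for some convex function $\ell'$, and $\ell_{M_0}(x,0)$ and $\ell_{M_0}(0,x)$ are finite for all $x\in S$.*

(iii) *The set $S$ is star-shaped about $0$, and for $x,x'\in S$ and $\sigma,\sigma'\in[0,1]$,*

$$\ell_d(\sigma x,\sigma'x')\le\Gamma\ell_d(x,x')+\lambda|\sigma-\sigma'|^p\max\{|x|,|x'|\}^p.\tag{6.3}$$

*Then there is a constant $C$, depending only on $p,q,d,\lambda,\mu,\rho,R,b,\Gamma,M_0$, such that the following hold for $M,K\ge M_0$ and $N\ge M+K$.*

(a) $G_M(s)\le CM^{1-\kappa}$ *and* $H_K\le CK^{1-\kappa}$.

(b) $O(s,s^*)=0$ *and* $0\le\mathrm{OC}(\pi_M,s)-\mathrm{OC}(s^*)\le CM^{1-\kappa}$.

(c) $0\le V^N_{\pi_{M,K}}(s)-V_*^N(s)\le C(M^{1-\kappa}+K^{1-\kappa})$.

(d) $V_*^N(s)=Nc^*+W(s)+z(s)-\mathrm{OC}(s^*)+O(N^{1-\kappa})$ *as* $N\to\infty$.

By (c), solving two problems with $O(\varepsilon^{-1/(\kappa-1)})$ stages each gives a policy that is $\varepsilon$-optimal at $s$ for all longer horizons. In case (i) both problems are convex.

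Case (ii) allows the arc lengths of a convex program to be distorted by any factor that is bounded above and away from zero. Case (iii) admits discrete decisions. For instance, let $S$ be star-shaped, $D=S\times S$, $t(a,x)=a$, $W=0$, and

$$c(a,x)=\min_i\{|a-P_ix|^2+|Q_ix|^2\},$$

where $P_i$ and $Q_i$ are finitely many matrices. Then (6.3) holds with $d=1$, $p=\Gamma=2$, and any $\lambda\ge2$. So the theorem applies with $q=\infty$ and $\kappa=2$, without any condition on the matrices.

The proof uses the elementary inequality

$$\lambda(\theta u)^p\le\mu u^q+C_0\theta^\kappa,\qquad\text{for } \theta\ge0,\ 0\le u\le R.\tag{6.4}$$

For $q=\infty$, take $C_0=\lambda R^p$. For $q<\infty$, take $C_0=\lambda(\lambda/\mu)^{p/(q-p)}$, and note that $\lambda(\theta u)^p>\mu u^q$ forces $u^{q-p}<\lambda\theta^p/\mu$. We also need a lemma.

LEMMA 6.1. *Let $S$ be convex, let $\ell$ be a convex network satisfying (6.1) and (6.2), and let $f$ be a convex entry cost with $\Delta_{M_0}(f)\le E$, where $M_0\ge d$. Then $\Delta_M(f)\le CM^{1-\kappa}$ for $M\ge M_0$, where $C$ depends only on $E,M_0,R$, and the constants in (6.1) and (6.2).*

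*Proof.* Let $\theta_0=\min\{1,\rho/R\}$. For $\theta\le\theta_0$ we have $z_d(\theta x)\le\lambda(\theta|x|)^p$ and $y_d(x)\ge\mu|x|^q$. So (6.4) gives $\psi_d(\theta)\le C_0\theta^\kappa$.

Put $e_k=\Delta_{M_0+kd}(f)$, $j_0=\kappa/\theta_0$, and $C_1=\max\{C_0\kappa^\kappa,Ej_0^{\kappa-1}\}$. We claim that $e_k\le C_1(j_0+k)^{1-\kappa}$. This holds for $k=0$. If it holds for $k$, put $j=j_0+k$ and apply Lemma 4.1(b) with $\theta=\kappa/j\le\theta_0$:

$$e_{k+1}\le(1-\kappa/j)\,C_1j^{1-\kappa}+C_1j^{-\kappa}=C_1[j^{1-\kappa}-(\kappa-1)j^{-\kappa}]\le C_1(j+1)^{1-\kappa}.$$

The last step uses the convexity of $j\mapsto j^{1-\kappa}$.

Finally, $k=\lfloor(M-M_0)/d\rfloor$ satisfies $M\le(k+2)M_0\le2M_0(j_0+k)$. Hence $\Delta_M(f)\le e_k\le C_1(2M_0)^{\kappa-1}M^{1-\kappa}$. ∎

*Proof of Theorem* 6.1. Parts (b) through (d) follow from (a), (2.4), (2.5), and Theorem 3.1, with $M=K=\lfloor N/2\rfloor$ in (d). To prove (a), note that (6.1), (6.2), and conditions (ii) and (iii) are unchanged when $\ell$ is reversed.

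In case (i), $G_{M_0}(s)\le M_0b$ and $H_{M_0}\le H_0\le b$. Apply Lemma 6.1 to both expressions in (4.1).

In the other cases we verify (4.3) with $r=\kappa-1$ and $h_0=M_0$. The same verification applies to $\tilde\ell$. Theorem 4.1(b) then gives (a), since $G_M(s)\le\Delta_M^*$ and $H_K\le\tilde\Delta_K^*$.

In case (ii), $\ell'$ is a convex network satisfying (6.1), and (6.2) with $\mu/\Gamma$ in place of $\mu$. Mark its quantities by primes. For every $x$ we have $z'_{M_0}(x)\le M_0b$. So Lemma 6.1, applied to $f_x$, gives $z'_h(x)\le y'_h(x)+C_2h^{1-\kappa}$ for $h\ge M_0$, with $C_2$ independent of $x$. Therefore

$$z_h\le\Gamma z'_h\le\Gamma y'_h+\Gamma C_2h^{1-\kappa}\le\Gamma y_h+\Gamma C_2h^{1-\kappa}.$$

In case (iii), let $h\ge d$ and $k=\lfloor h/d\rfloor\ge h/(2d)$. Take an $h$-arc path from $x$ of finite length $L$, and let $x_i$ be its state after $id$ arcs. The states $(1-i/k)x_i$, $0\le i\le k$, lead from $x$ to $0$. Put $u_i=\max\{|x_{i-1}|,|x_i|\}$. By (6.3), followed by (6.4) and (6.2),

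$$z_h(x)\le z_{kd}(x)\le\sum_{i=1}^k\big[\Gamma\ell_d(x_{i-1},x_i)+\lambda(u_i/k)^p\big]\le(\Gamma+1)L+C_0k^{1-\kappa}.$$

Taking the infimum over paths gives $z_h\le(\Gamma+1)y_h+C_0(2d)^{\kappa-1}h^{1-\kappa}$. ∎

In both examples below, $S=A=[0,1]$, $D=A\times S$, $t(a,x)=a$, and $W=0$. Example 6.1 shows that no bound depending only on the listed constants can have a better exponent. Example 6.2 shows that the theorem fails if (i) through (iii) are dropped.

EXAMPLE 6.1. Fix $M\ge1$, put $\beta=1-1/(2M)$, and let $c(a,x)=|a-\beta x|^p+x^q$. Assumption 6.1 and all of (i) through (iii) hold with constants independent of $M$. One can take $d=M_0=\rho=R=1$, $b=2$, $\lambda=\Gamma=2^p$, and, for finite $q$, $\mu=2^{1-q}$. For (6.2), use $\max\{x,a\}\le x+|a-\beta x|$ and $|a-\beta x|\le1$.

An $M$-arc route from $s$ to $0$ has $\sum_j|x_j-\beta x_{j-1}|\ge\beta^Ms\ge s/2$. Hence $z_M(s)\ge M(s/2M)^p$. On the other hand, following $x_j=\beta^js$ for a long time and then moving to $0$ shows that $z(s)\le2Ms^q$.

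If $q<\infty$, choose $s$ with $s^{q-p}=\frac14(2M)^{-p}$. Then $z_M(s)\ge4Ms^q$, so every SSP with target $0$ that arrives within $M$ stages has

$$O_{\rm G}(\pi,s)\ge2Ms^q=4^{-q/(q-p)}(2M)^{1-\kappa}.$$

If $q=\infty$, choose $s=1$ to get $O_{\rm G}(\pi,s)\ge\frac12(2M)^{1-\kappa}$.

EXAMPLE 6.2. Let $g(x)=(x^p-x^q)^{1/p}$. Let $c(a,x)=x^q$ if $a=g(x)$, and $c(a,x)=2\max\{a,x\}^p$ otherwise. This cost is lower semicontinuous and satisfies Assumption 6.1 with $d=1$. Take $s=1/2$.

If $q=\infty$, then $V_*^N\equiv0$, and (2.6) gives $O(s,0)=z(s)=2s^p>0$.

If $q<\infty$, let $x_0=s$, $x_{j+1}=g(x_j)$, and $v_j=x_j^p$. Then $v_{j+1}=v_j-v_j^{q/p}$, so $v_j$ is positive and decreases to $0$. The increments of $v_j^{1-q/p}$ tend to $q/p-1$, so $v_j$ has exact order $j^{-p/(q-p)}$. A route to $0$ that first leaves this orbit at $x_j$ has length at least $(v_0-v_j)+2v_j$, with equality if it moves directly to $0$. Hence $z(s)=v_0$ and $O_{\rm G}(\pi_M,s)=v_{M-1}$. For $p>1$, the exponent $p/(q-p)$ is strictly smaller than $\kappa-1$.

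## 7. Selecting the Target

Without strict convexity there may be many steady states of least cost. They form the set $S^*=\{x:\ell(x,x)=0\}$. Under Assumption 5.1, $\ell$ is convex and lower semicontinuous, so $S^*$ is convex and compact. Put $W^*=\max_{S^*}W$.

THEOREM 7.1. *Suppose Assumption 5.1 holds and the right side of (5.2) is zero for some $h$. Then for $s\in S_0$,*

$$\inf_\pi\mathrm{OC}(\pi,s)=\mathrm{OC}(s^*)-W^*,\tag{7.1}$$

*whether the infimum is taken over all policies or only over SSPs with targets in $S^*$.*

The hypothesis on (5.2) follows from the condition in Theorem 5.1(c). It also follows from Assumption 6.1, by the proof of Lemma 6.1. Thus the gain available from changing the target is the value of a static convex problem, namely maximizing $W$ over $S^*$, and no other kind of policy can gain more.

*Proof.* By Theorems 5.1(b) and 3.1(c),

$$y_N(s)\to z(s)\quad\text{and}\quad V_*^N(s)-Nc^*\to W(s)+z(s)-\mathrm{OC}(s^*).\tag{7.2}$$

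Let a policy $\pi$ generate the path $x_0=s,x_1,\dots$, of total length $L$. Then $L\ge z(s)$, and (2.1) and (7.2) give

$$\mathrm{OC}(\pi,s)\ge\mathrm{OC}(s^*)+L-z(s)-\liminf_NW(x_N),\tag{7.3}$$

with equality if $\pi$ uses a cheapest action for each transition.

For the lower bound in (7.1) we may assume $L<\infty$. Let $\bar x_N$ be the average of $x_0,\dots,x_{N-1}$. Convexity gives

$$\ell\big(\bar x_N,\ \bar x_N+(x_N-x_0)/N\big)\le L/N.$$

So any cluster point $\bar x$ of the averages lies in $S^*$. Since $W$ is concave and continuous, $\liminf_NW(x_N)\le W(\bar x)\le W^*$. By (7.3), $\mathrm{OC}(\pi,s)\ge\mathrm{OC}(s^*)-W^*$.

For the upper bound, consider the reverse network with the convex entry cost $f$ that equals $W^*-W$ on $S^*$ and $\infty$ elsewhere. Here $\tilde Z_0=f(0)<\infty$. Also $\tilde Y_K=0$, since one can wait at a maximizer of $W$ on $S^*$. Lemma 4.1(b) and the hypothesis give $\tilde Z_K\to0$. So for each $\varepsilon>0$ there are $K$ and $x\in S^*$ with

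$$\ell_K(0,x)+W^*-W(x)<\varepsilon.$$

Choose $M$ with $z_M(s)<z(s)+\varepsilon$. Follow shortest routes from $s$ to $0$ and from $0$ to $x$, and remain at $x$ from the first arrival on. This is an SSP with target $x$. By the case of equality in (7.3), its opportunity cost is less than $\mathrm{OC}(s^*)-W^*+2\varepsilon$. ∎

## 8. The Excluded Case

When $(p,q)=(1,\infty)$ we have $\kappa=1$, and the penalty for visiting $s^*$ can be positive even in a convex program. It is then also hard to compute. The proof uses the encoding of truth assignments by residues modulo primes from [12].

THEOREM 8.1. *Consider programs with $S=A$ the unit ball of a multiple of the $l^1$ norm on $R^n$, $D=A\times S$, $t(a,x)=a$, $W=0$, and a convex piecewise linear cost, given as a sum of maxima of rational linear forms, that satisfies (6.1) with $p=d=\rho=1$ and $\lambda=2$. Given such a program and a state $s$, it is NP-hard to distinguish $O(s,0)\le1$ from $O(s,0)\ge1+1/n$.*

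*Proof.* Take a formula in conjunctive normal form with $k$ variables. Let $n_1,\dots,n_k$ be the first $k$ primes, and let $n=\sum_i n_i$, which is polynomial in $k$. Index the coordinates of $R^n$ by pairs $(i,r)$, where $r$ is a residue modulo $n_i$. Coordinate $(i,0)$ stands for "variable $i$ is true," and each $(i,r)$ with $r\ne0$ stands for "variable $i$ is false." For a clause $\gamma$, let $I_\gamma$ be the set of coordinates that stand for one of its literals. Define

$$|u|=\frac1k\sum_{i,r}|u_{ir}|,\qquad L_\gamma(u)=\frac1k\sum_{i,r}u_{ir}-\sum_{(i,r)\in I_\gamma}u_{ir},\qquad F(u)=|u|+\frac1k\max_\gamma L_\gamma(u)^+.$$

The coefficients of $L_\gamma$ have absolute value at most $1$, so $|u|\le F(u)\le2|u|$.

Let $P$ be the permutation matrix taking coordinate $(i,r)$ to $(i,r+1)$, and put $c(a,x)=F(Px-a)$. This program has the stated form. The action $a=Px$ is always feasible and costs nothing, so $V_*^N\equiv0$. Thus $\mathrm{OC}(0)=0$ and $O(s,0)=z(s)$.

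Let $s$ have ones in the coordinates $(i,0)$ and zeros elsewhere, and put $v_j=P^js$. The support of $v_j$ describes a truth assignment. By the Chinese remainder theorem, every assignment occurs for some $j\ge1$.

If $v_j$ describes a satisfying assignment, then $L_\gamma(v_j)\le0$ for all $\gamma$. The route $s,v_1,\dots,v_{j-1},0$ has length $F(v_j)=1$, so $z(s)\le1$.

Suppose the formula is unsatisfiable, and take any route $s=x_0,\dots,x_M=0$. Put $u_j=Px_{j-1}-x_j$ and $\sigma_j=\langle v_j,u_j\rangle/k$. Since

$$\langle v_j,u_j\rangle=\langle v_{j-1},x_{j-1}\rangle-\langle v_j,x_j\rangle,$$

we have $\sum_j\sigma_j=1$. Let $\tau_j$ be the sum of the absolute values of the coordinates of $u_j$ outside the support of $v_j$. Then $|u_j|\ge\sigma_j+\tau_j/k$. Some clause $\gamma$ fails under the assignment described by $v_j$. Its set $I_\gamma$ misses the support of $v_j$, so $L_\gamma(u_j)\ge\sigma_j-\tau_j$. Therefore $F(u_j)\ge(1+1/k)\sigma_j$. Summing over $j$ gives $z(s)\ge1+1/k\ge1+1/n$. ∎

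*Remark* 8.1. In the programs just constructed, (2.5) shows that $O(s,0)$ is the infimum of the opportunity costs of SSPs with target $0$. Unless P = NP, no algorithm approximates this infimum within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. By contrast, under Assumptions 5.1 and 6.1 the same infimum lies within $\varepsilon$ of $B_K$ for $K=O(\varepsilon^{-1/(\kappa-1)})$, and $B_K$ is the value of a single convex problem with $K$ stages.

## References

1. V. ASKOVIC, E. TRÉLAT, AND H. ZIDANI, Two-term large-time asymptotic expansion of the value function for dissipative nonlinear optimal control problems, arXiv:2312.09616.
2. T. DAMM, L. GRÜNE, M. STIELER, AND K. WORTHMANN, An exponential turnpike theorem for dissipative discrete time optimal control problems, *SIAM J. Control Optim.* **52** (2014), 1935–1957.
3. C. ESTEVE, H. KOUHKOUH, D. PIGHIN, AND E. ZUAZUA, The turnpike property and the long-time behavior of the Hamilton–Jacobi–Bellman equation for finite-dimensional LQ control problems, arXiv:2006.10430.
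4. J. FLYNN, Computing efficient steady state policies for deterministic dynamic programs, I, *J. Math. Anal. Appl.* **166** (1992), 175–191.
5. M. FRANK AND P. WOLFE, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* **3** (1956), 95–110.
6. D. GALE, On optimal development in a multi-sector economy, *Rev. Econom. Stud.* **34** (1967), 1–18.
7. M. GIAQUINTA AND E. GIUSTI, On the regularity of the minima of variational integrals, *Acta Math.* **148** (1982), 31–46.
8. L. GRÜNE AND A. RANTZER, On the infinite horizon performance of receding horizon controllers, *IEEE Trans. Automat. Control* **53** (2008), 2100–2111.
9. M. A. KHAN AND T. MITRA, "On Choice of Technique in the Robinson–Solow–Srinivasan Model," CAE Working Paper 04-13, Cornell University, 2004.
10. B. LINCOLN AND A. RANTZER, Relaxing dynamic programming, *IEEE Trans. Automat. Control* **51** (2006), 1249–1260.
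11. J. MAIR, L. SCHWENKEL, M. A. MÜLLER, AND F. ALLGÖWER, The Cesàro value iteration, arXiv:2504.04889.
12. L. STOCKMEYER AND A. MEYER, Word problems requiring exponential time, *in* "Proceedings, Fifth ACM Symposium on Theory of Computing," pp. 1–9, 1973.
13. E. TRÉLAT AND E. ZUAZUA, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.
14. K. WANG AND J. YAN, A new kind of Lax–Oleinik type operator with parameters for time-periodic positive definite Lagrangian systems, *Comm. Math. Phys.* **309** (2012), 663–691.
15. K.-O. WIDMAN, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.* **5** (1971), 299–308.
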